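# Multiple Plays in Two-Type Bandits: Exactly Optimal Policies for Earning and Searching

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-type bandit, each of $N$ arms is good or bad, and the learner knows the two reward distributions but not which arm has which. Exactly optimal policies for this model are classical when one arm is played at a time. We determine them when several arms are played at once. For coins with biases $p$ and $1-p$, tossing the $M$ coins with the largest excess of wins over losses stochastically maximizes the total reward, for every horizon and every exchangeable prior. For Wiener arms served at arbitrary speeds, assigning the speeds in order of posterior probability has the same property. With one good arm, this rule is also optimal for sequential search under deadlines and discounting, from every prior with full support. Under a linear sampling cost $c$, its Bayes risk is within $O(c^2\log^2(1/c))$ of the minimum. We also obtain the minimax regret with multiple plays in closed form.

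## 1 Introduction

The two-type bandit is a basic model of learning while acting. Each arm follows one of two known distributions, and an agent allocates observations either to earn rewards or to locate a good arm. Many applications involve several observations at once. A receiver probes several channels (Cohen and Zhao, 2015), and a recommender fills several positions that attract different amounts of attention (Lagrée et al., 2016).

With one play at a time, the myopic rule is exactly optimal in several versions of the model. Bradt et al. (1956) proved this for two coins with complementary biases, Feldman (1962) for general pairs of distributions, and Rodman (1978) for one distinguished arm among many. Banks and Sundaram (1992) treated independent arms under geometric discounting. Nouiehed and Ross (2018) conjectured that myopic play maximizes the number of wins in the stochastic order, and Chen et al. (2022) proved this for two arms.

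Much less is known with multiple plays. Playing the arms with the largest Gittins indices can be suboptimal. The known positive results require special conditions on the reward processes (Pandelis and Teneketzis, 1999) or an infinite supply of identical arms (Bergemann and Välimäki, 2001). The guarantees of Anantharam et al. (1987) and Komiyama et al. (2015) allow general unknown means, but their optimality is asymptotic.

The search problem has a similar history. Posner and Rumsey (1966) and Zigangirov (1966) proposed always observing the most likely of $N$ Wiener channels. For a fixed horizon, this rule is optimal in discrete time under a symmetry condition (Castañón, 1995) and in continuous time (Doerks et al., 2026). In both settings, observing the runner-up is optimal too. For the mean time to reach a given confidence, following the leader is optimal from the uniform prior (*Yes, Follow the Leader!*, 2026), but not from every prior (Ernst et al., 2020). Cohen and Zhao (2015) describe optimal probing of several processes at once as an open question, and give a policy that is optimal to first order as the sampling cost vanishes. To our knowledge, no exact solution for a general number of probes has been published, even for Wiener channels.

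We make three contributions. First, we solve the earning problem with $M$ plays for coins with complementary biases, for all nondecreasing utilities of the total reward. Second, we solve the earning problem for Wiener arms with any profile of speeds, which gives an exact minimax regret. Third, we solve multi-probe search over Wiener channels for a class of criteria that includes fixed horizons, discounted payoffs and capped Bayes risk. For the uncapped risk used by Cohen and Zhao, we prove an excess of $o(c)$ rather than exact optimality. General reward distributions in discrete time are outside our results.

Our proofs turn the utility into a terminal payoff through the accumulated reward, as in Bäuerle and Rieder (2014). We then propagate difference inequalities through the Bellman recursion, as Akbarzadeh et al. (2024) do for a single restless arm. Our inequalities compare the values of one extra observation on two different arms. Such comparisons go back to Feldman (1962), and to Weiss and Pinedo (1980) and Weber (1982) in parallel-machine scheduling. The new step is to find inequalities that survive simultaneous moves in both directions, as well as optimal stopping.

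Section 2 defines the problems. Section 3 treats coins and Section 4 treats Wiener arms. Section 5 derives the bounds on Bayes risk and regret, and Section 6 concludes. Longer proofs are in the appendices.

## 2 Problem Definition

### 2.1 Notation

Let $N\ge2$. The ordered coordinates of $x\in\mathbb R^N$ are $x_{(1)}\ge\dots\ge x_{(N)}$, and $e_i$ is the $i$th unit vector. A *leader* is an arm $i$ with $x_i=x_{(1)}$. A function is *symmetric* if it is invariant under permutations of the coordinates.

The types form a vector $\theta\in\{0,1\}^N$, where $\theta_i=1$ means that arm $i$ is good. Write $|\theta|=\sum_i\theta_i$. For weights $w\in(0,\infty)^N$ and constants $\gamma_0,\dots,\gamma_N\ge0$, not all zero, consider the prior

$$
\nu_w(\theta)=\frac{\gamma_{|\theta|}\prod_iw_i^{\theta_i}}{Z(w)},\qquad
Z(w)=\sum_\theta\gamma_{|\theta|}\prod_iw_i^{\theta_i}. \tag{1}
$$

Taking $w=(1,\dots,1)$ gives every exchangeable prior, and constant $\gamma$ gives independent types. If only $\gamma_1$ is nonzero, exactly one arm is good, with probabilities proportional to $w$.

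An observation of arm $i$ multiplies $w_i$ by its likelihood ratio. Put $Z_i=w_i\,\partial Z/\partial w_i$, so that arm $i$ is good with probability $Z_i/Z$. For $i\ne j$ we can write

$$
Z=Z^0_{ij}+(w_i+w_j)Z_{ij}+w_iw_jZ^2_{ij}, \tag{2}
$$

where the three coefficients are multi-affine polynomials in the other weights, with nonnegative coefficients. Hence $Z_i-Z_j=(w_i-w_j)Z_{ij}$, and sorting by weight sorts by posterior probability.

We write $\mathbb P_\theta$ for the law under types $\theta$, $\mathbb P_0$ for the law when every arm is bad, and $\mathbb P$ for the mixture under the prior.

### 2.2 Coins

A good coin wins with probability $p\in(1/2,1)$ and a bad coin with probability $q=1-p$. Let $\rho=p/q$. Coin $i$ has an integer *level* $x_i$ and weight $w_i=\rho^{x_i}$. A win raises its level by one and a loss lowers it by one. The initial levels are arbitrary integers, and zero levels correspond to an exchangeable prior.

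In each round the agent selects $M<N$ distinct coins and tosses them simultaneously. Policies may be randomized and history dependent.

**Problem CE (Coin Earning).** Given a horizon $T$ and a nondecreasing function $U:\mathbb R\to\mathbb R$, maximize $\mathbb E[U(S_T)]$, where $S_T$ is the number of wins in $T$ rounds.

### 2.3 Wiener Arms

Fix $\mu>0$ and speeds $s_1\ge\dots\ge s_N\ge0$, not all zero. The case of $M$ plays is $s=(1,\dots,1,0,\dots,0)$ with $M$ ones. If $s_N>0$, even the least favored arm keeps evolving.

The agent chooses a progressively measurable vector of rates $\alpha(t)$ in the convex hull of the permutations of $s$. Arm $i$ yields a continuous cumulative reward $Y_i$, starting at zero, with drift $\mu\theta_i\alpha_i$ and variance rate $\alpha_i$. Define

$$
A_i(t)=\int_0^t\alpha_i(u)\,du,\qquad
X_i(t)=x_i+\mu Y_i(t)-\frac{\mu^2}{2}A_i(t),\qquad w_i=e^{X_i}.
$$

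The initial state $x\in\mathbb R^N$ is arbitrary.

We use the weak formulation. Under $\mathbb P_0$, the $Y_i$ are orthogonal martingales with quadratic variations $A_i$ in some filtration $(\mathcal F_t)$. The density of $\mathbb P_\theta$ on $\mathcal F_t$ is $\exp\sum_i\theta_i(X_i(t)-x_i)$. This allows both randomization and time sharing.

**Problem WE (Wiener Earning).** Given $T$ and a bounded nondecreasing $U$, maximize $\mathbb E[U(\sum_iY_i(T))]$.

**Problem WS (Wiener Search).** Given $T$ and payoff functions $a,b$, choose a policy, a stopping time $\tau\le T$ and an $\mathcal F_\tau$-measurable arm $d$ to maximize

$$
\mathbb E\big[a(\tau)\theta_d+b(\tau)(1-\theta_d)\big].
$$

## 3 Optimal Policy for Coins

### 3.1 Reduction to a Terminal Payoff

Let $x^0$ and $x^T$ be the initial and final levels. The accumulated reward can be read from the state, since

$$
2S_T=\sum_i(x^T_i-x^0_i)+MT.
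$$

The density of $\mathbb P$ with respect to $\mathbb P_0$ is the ratio of the final and initial values of $Z$. Problem CE is therefore equivalent to maximizing $\mathbb E_0[g(x^T)]$, where

$$
g(x)=Z(w)\,u\Big(\sum_ix_i\Big) \tag{3}
$$

and $u$ is nondecreasing.

Under $\mathbb P_0$, a toss of coin $i$ acts on functions by

$$
P_if(x)=qf(x+e_i)+pf(x-e_i).
$$

These operators commute. They leave every multi-affine function of $w$ unchanged, because $q\rho+p/\rho=1$. Write $D_{ij}=P_i-P_j$ and $P_B=\prod_{i\in B}P_i$.

A *top set* of $x$ is a set $A$ of $M$ coins such that $x_i\ge x_j$ for all $i\in A$ and $j\notin A$. For symmetric $f$, define

$$
\mathfrak Tf(x)=P_Af(x).
$$

This does not depend on the choice of top set, and $\mathfrak Tf$ is symmetric.

### 3.2 Two Invariant Conditions

**Definition 1.** A symmetric function $f$ on $\mathbb Z^N$ is *ordered* if $D_{ij}f(x)\ge0$ whenever $x_i\ge x_j$. It has the *transfer property* if

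$$
D_{ij}f(\tilde x)\ge D_{ij}f(x),\qquad \tilde x=x+e_i-e_l,
$$

whenever $j\ne i$, $l\ne i$, $x_i\ge x_j\ge x_{(M)}$ and $\tilde x_j\ge\tilde x_{(M)}$.

The first condition says that an extra toss is worth more on a higher coin. Two coins one level apart can exchange places in a simultaneous toss, which creates a negative term in the recursion. The second condition compensates for that term.

**Lemma 2.** *The function $g$ in (3) is ordered and has the transfer property.*

*Proof.* Put $y=\sum_kx_k$. By (2),

$$
D_{ij}g(x)=(p-q)\,\big(u(y+1)-u(y-1)\big)\,(w_i-w_j)\,Z_{ij},
$$

so $g$ is ordered. A transfer leaves $y$ unchanged. If $l=j$, it increases $w_i-w_j$ and does not affect $Z_{ij}$. If $l\ne j$, the new value of $Z_{ij}$ is at least $Z_{ij}/\rho$, while $\rho w_i-w_j\ge\rho(w_i-w_j)\ge0$. ∎

**Lemma 3 (Invariance).** *If $f$ is ordered and has the transfer property, then $\mathfrak Tf$ also has both properties.*

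The proof is in Appendix A.

**Theorem 4 (Solution of Problem CE).** *Every policy that tosses a top set in each round is optimal for Problem CE. In particular, it maximizes $\mathbb P(S_T\ge k)$ for all $T$ and $k$ simultaneously.*

*Proof.* Let $f$ be ordered, $A$ a top set and $B$ another set of $M$ coins. Take $i\in A\setminus B$ and $j\in B\setminus A$. Replacing $j$ by $i$ changes $P_Bf(x)$ by $P_{B\setminus\{j\}}D_{ij}f(x)$. This is nonnegative, because $x_i\ge x_j$ and $P_{B\setminus\{j\}}$ moves neither coordinate. Repeating the exchange gives $\max_BP_Bf=\mathfrak Tf$.

By Lemmas 2 and 3, every $\mathfrak T^ng$ is ordered. Thus $\mathfrak T^ng$ is the value function with $n$ rounds left, and every top set attains the maximum in the Bellman equation. ∎

**Corollary 5 (Optimality on Each Instance).** *Let $\pi^*$ start from zero levels and toss a top set, with ties broken uniformly at random. For every $\theta$, $T$, $k$ and policy $\pi$,*

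$$
\mathbb P^{\pi^*}_\theta(S_T\ge k)\ \ge\ \binom N{|\theta|}^{-1}\sum_{\theta':\,|\theta'|=|\theta|}\mathbb P^\pi_{\theta'}(S_T\ge k).
$$

*Proof.* Apply Theorem 4 to the uniform prior on $\{\theta':|\theta'|=|\theta|\}$. By symmetry, the left side is constant on this set. ∎

Thus $\pi^*$ stochastically dominates every policy that treats the labels symmetrically, on every instance. It uses neither $p$, nor the number of good coins, nor the horizon, nor the agent's attitude to risk.

## 4 Optimal Policy for Wiener Arms

### 4.1 Ranking Policies and a Lattice Scheme

In this section, rescale time and rewards so that $\mu=1$ and $\sum_ks_k=1$.

A *ranking policy* gives rate $s_k$ to the arm of rank $k$ in $X(t)$, for almost every $t$, with ties broken by index. Its discrete counterpart is the *ranking chain* on $\eta\mathbb Z^N$. At intervals of length $\eta^2$, this chain draws a rank $k$ with probability $s_k$. The arm of that rank moves up by $\eta$ with probability $q=1/(1+e^\eta)$, and down by $\eta$ otherwise.

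**Lemma 6.** *A ranking policy exists from every initial state. Under $\mathbb P_0$, its ordered process $(X_{(1)},\dots,X_{(N)})$ is a strong Markov process in $(\mathcal F_t)$, and its law is the same for all ranking policies. As $\eta\to0$, ordered ranking chains with convergent initial states converge in law to this process.*

The proof is in Appendix B.

We identify $\eta\mathbb Z^N$ with $\mathbb Z^N$ and use the notation of Section 3 with $\rho=e^\eta$. The same formula, with steps $\pm\eta$, defines $P_i$ on all of $\mathbb R^N$. The Bellman operator of the lattice scheme is

$$
\mathfrak Bf=\max_\sigma\sum_ks_kP_{\sigma(k)}f,
$$

where $\sigma$ ranges over permutations. For symmetric $f$, let $P_{(k)}f(x)=P_if(x)$ for any $i$ with $x_i=x_{(k)}$.

**Lemma 7.** *If $f$ is ordered, then $\mathfrak Bf=\sum_ks_kP_{(k)}f$ on the lattice, and $\mathfrak Bf$ is ordered.*

*Proof.* The identity is the rearrangement inequality. Ordered functions form a convex cone, so it suffices to show that each $P_{(k)}f$ is ordered.

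Use integer levels. Fix $i$ with $x_i=x_{(k)}$, and let $x'$ be the state after one step of arm $i$. If $x_j\ne x_i$, a step of arm $j$ leaves the $k$th largest level equal to $x_i$. Therefore

$$
P_jP_{(k)}f(x)=\mathbb E_0[P_jf(x')],\qquad P_iP_{(k)}f(x)=\mathbb E_0[P_{(k)}f(x')].
$$

Now $|x'_{(k)}-x_i|\le1$. Hence $x_j>x_i$ implies $x'_j\ge x'_{(k)}$, and $x_j<x_i$ implies $x'_j\le x'_{(k)}$. The arms other than $i$ keep their levels. Since $f$ is ordered, all the required comparisons hold inside the expectations. Arms tied with $i$ are covered by symmetry. ∎

To pass to continuous time, put $\omega(x)=\prod_i(1+e^{x_i})$. Fix dates $t_j=j\delta$ for $1\le j\le J$. Let $g_1,\dots,g_J$ be symmetric and locally Lipschitz, with $|g_j|+|\nabla g_j|\le C\omega$ almost everywhere. For $\eta=\sqrt{\delta/n}$, define $V_{Jn}=g_J$ and

$$
V_l=\begin{cases}\max\{g_j,\mathfrak BV_{l+1}\},& l=jn,\ 1\le j<J,\\ \mathfrak BV_{l+1},&\text{all other }0\le l<Jn.\end{cases} \tag{4}
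$$

**Lemma 8 (Passage to the Limit).** *Suppose that, for every $n$, all the $V_l$ are ordered on $\eta\mathbb Z^N$. Consider choosing a policy and stopping at one of the dates $t_j$ to maximize the $\mathbb P_0$-expectation of the payoff $g_j(X(t_j))$. Every ranking policy attains the maximum with a suitable stopping rule.*

The proof is in Appendix C.

### 4.2 Earning

**Theorem 9 (Solution of Problem WE).** *For every prior (1) and every profile of speeds, every ranking policy stochastically maximizes $\sum_iY_i(T)$ for all $T$.*

*Proof.* It suffices to treat bounded, Lipschitz, nondecreasing $U$. Since $\sum_iY_i(T)=\sum_i(X_i(T)-x_i)+T/2$, changing measure gives a terminal payoff of the form (3). By Lemmas 2 and 7, all its iterates under $\mathfrak B$ are ordered. Apply Lemma 8 with $J=1$. ∎

### 4.3 Searching

**Assumption 10.** Exactly one arm is good, and the payoffs satisfy:

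- **(a)** $a$ and $b$ are continuous, with $a\ge b$;
- **(b)** $b$ is nondecreasing.

Condition (b) says that a wrong answer does not become more valuable by being given earlier.

Call a function *regular* if, as a function of $w$, it is symmetric, convex, nondecreasing and homogeneous of degree one. The operator $\mathfrak B$ preserves regularity. Write $W=\sum_iw_i$.

**Lemma 11 (Invariance Under Stopping).** *If $F$ is regular and ordered, then so is $\max\{F,\kappa w_{(1)}\}$ for every $\kappa\ge0$.*

The proof is in Appendix D.

**Theorem 12 (Solution of Problem WS).** *Fix any profile of speeds, any initial weights and any ranking policy.*

1. *For every prior (1), following that policy until time $T$ and declaring a leader maximizes the probability of declaring a good arm at time $T$.*
2. *Under Assumption 10, the supremum in Problem WS is unchanged if the agent must follow that policy and declare a leader, choosing only when to stop.*

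*Proof.* For part 1, changing measure gives the terminal payoff $g=\max_iZ_i$, where the maximum is attained by a leader. Each $Z_i$ is multi-affine, so $P_lg\ge g$ for every $l$. On the lattice, equality holds if $l$ is not a leader, because a step of $l$ cannot overtake a leader. Thus $g$ is ordered, and Lemmas 7 and 8 apply.

For part 2, first allow stopping only at $t_j=jT/J$. Write $a_j=a(t_j)$ and $b_j=b(t_j)$. Since $a_j\ge b_j$, it is best to declare a leader. Up to a positive constant, the payoff under $\mathbb P_0$ is

$$
g_j=b_jW+(a_j-b_j)w_{(1)}.
$$

We claim that $V_l-b_jW$ is regular and ordered for $(j-1)n<l\le jn$. For $l=Jn$, use Lemma 11 with $F=0$. Between dates, use Lemma 7 and $P_iW=W$. At a date $j<J$,

$$
V_{jn}-b_jW=\max\Big\{(a_j-b_j)w_{(1)},\ \mathfrak B(V_{jn+1}-b_{j+1}W)+(b_{j+1}-b_j)W\Big\},
$$

and Lemma 11 applies because $b_{j+1}\ge b_j$. Adding a multiple of $W$ does not change any $D_{ij}$. So every $V_l$ with $l\ge1$ is ordered, as is $V_0=\mathfrak BV_1$, and Lemma 8 applies.

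Finally, delay an arbitrary stopping time to the next date while keeping its declaration. The payoff changes by at most the moduli of continuity of $a$ and $b$ at $T/J$. Let $J\to\infty$. ∎

**Remark.** Assumption 10 covers discounting with any error penalty, where $a(t)=e^{-ct}$ and $b(t)=-\kappa e^{-ct}$. It also covers the capped Bayes risk $\mathbb E[\min\{1,\,c\tau+1-\theta_d\}]$, where $a(t)=-\min\{1,ct\}$ and $b=-1$. A result for all priors cannot cover every criterion, as the examples of Ernst et al. (2020) show.

## 5 Bayes Risk and Regret

### 5.1 Linear Sampling Cost

Suppose that one arm is good. The criterion used by Cohen and Zhao (2015) is

$$
\mathcal R=\mathbb P(\theta_d=0)+c\,\mathbb E[\tau],
$$

with no deadline. It violates Assumption 10(b), but it is close to the discounted criterion. Let $\mathcal R^*(x)$ be its infimum over all procedures from initial state $x$, and put $r=\sup_x\mathcal R^*(x)$.

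**Corollary 13.** *If $r<1/2$, every ranking policy has a stopping rule with*

$$
\mathcal R\le\frac{\mathcal R^*(x)}{1-2r}.
$$

*For fixed $N$, $s$ and $\mu$, this gives $\mathcal R-\mathcal R^*(x)=O(c^2\log^2(1/c))$ as $c\to0$, uniformly in $x$.*

The proof is in Appendix E. First-order optimality permits an excess of $o(c\log(1/c))$. Here the excess, measured in units of observation time, tends to zero.

### 5.2 Minimax Regret

Suppose that there are $M$ plays at unit speed and $m$ good arms, with $M\le m<N$. The total regret is

$$
\operatorname{Reg}(\theta)=\mu\sum_{i:\theta_i=0}\mathbb E_\theta[A_i(\infty)].
$$

Bubeck et al. (2013) showed that knowing the best mean and a lower bound on the gap makes single-play regret bounded. In our model the exact value can be computed.

**Corollary 14.**

$$
\inf_{\text{policies}}\ \max_{|\theta|=m}\operatorname{Reg}(\theta)=\frac{2(N-m)}{\mu}\sum_{j=0}^{M-1}\frac1{m-j}.
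$$

*Every ranking policy started from $x=0$ has this regret on every instance with $|\theta|=m$.*

The proof is in Appendix F.

## 6 Conclusion

Sorting arms by likelihood is exactly optimal with multiple plays, both for coins with complementary biases and for Wiener arms. One policy serves every horizon and every nondecreasing utility. For Wiener arms it also solves the search problems of Theorem 12, so earning and searching call for the same allocation. Our arguments use the fact that a single step of one arm cannot pass over another arm. Whether Theorem 4 extends to general pairs of reward distributions remains open.

## Appendix A: Proof of Lemma 3

### A.1 Three Identities

Fix $x$ and a top set $A$. Let $\xi$ vanish outside $A$ and have independent entries on $A$, equal to $+1$ with probability $q$ and $-1$ otherwise. Put $x'=x+\xi$. Expectations in this appendix are over $\xi$.

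If $x_j<x_{(M)}$, then $A$ remains a top set after a step of $j$. By commutation,

$$
P_j\mathfrak Tf(x)=\mathbb E[P_jf(x')]. \tag{5}
$$

If $j\in A$, put $C_j=\{j\}\cup A^c$. After a step of $j$, let $k$ be a highest coin in $C_j$. Then $(A\setminus\{j\})\cup\{k\}$ is a top set. The steps of $A\setminus\{j\}$ do not affect $C_j$, so

$$
P_j\mathfrak Tf(x)=\mathbb E[P_kf(x')],\qquad k\text{ highest in }C_j\text{ at }x'. \tag{6}
$$

By symmetry of $f$, the choice among tied coins is immaterial.

If $i,j\in A$ and $x_i>x_j$, then $i$ remains highest in $C_i$ after its step. Hence

$$
D_{ij}\mathfrak Tf(x)=\mathbb E[D_{ik}f(x')],\qquad k\text{ highest in }C_j\text{ at }x'. \tag{7}
$$

Here $x'_k\le\max\{x'_j,x_j\}\le x_j+1$.

We also use two elementary facts.

- **(F1)** In any state $y$, a highest coin of $C_j$ has level at least $y_{(M)}$, because $|C_j|=N-M+1$.
- **(F2)** If two integer states differ on $C_j$ by at most lowering one coordinate $l$ by one, some coin is highest in $C_j$ in both. Take $l$ if it was uniquely highest, and a highest coin other than $l$ otherwise.

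### A.2 The Function $\mathfrak Tf$ Is Ordered

By symmetry we may assume $x_i>x_j$.

Suppose first that $x_j<x_{(M)}$. If also $x_i<x_{(M)}$, apply (5) to both coins. Otherwise choose $A\ni i$, and apply (6) to $i$ and (5) to $j$. The highest level in $C_i$ at $x'$ is at least $x_i-1\ge x_j=x'_j$. In both cases the comparison holds inside the expectation, because $f$ is ordered.

Now suppose that $x_j\ge x_{(M)}$. Choose $A\ni j$, so that also $i\in A$. The integrand in (7) is nonnegative unless $x_i=x_j+1$ and $(\xi_i,\xi_j)=(-1,+1)$. We pair that outcome with $(+1,-1)$, which has the same probability.

Condition on the other entries of $\xi$. Let $y$ be the state in which those entries have been added but $i$ and $j$ have not moved.

- The outcome $(-1,+1)$ transposes coordinates $i$ and $j$ of $y$. It contributes $-D_{ij}f(y)$.
- The outcome $(+1,-1)$ gives $\tilde y=y+e_i-e_j$. By (F2), choose $k$ highest in $C_j$ at both $y$ and $\tilde y$. This outcome contributes $D_{ik}f(\tilde y)$.

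We have $y_k=y_j<y_i$. By (F1), the transfer property applies to the pair $(i,k)$ with $l=j$, and gives

$$
D_{ik}f(\tilde y)\ge D_{ik}f(y)=D_{ij}f(y).
$$

The two contributions therefore have a nonnegative sum.

### A.3 The Function $\mathfrak Tf$ Has the Transfer Property

Take $x,\tilde x,i,j,l$ as in Definition 1. If $x_i=x_j$, then $D_{ij}\mathfrak Tf(x)=0\le D_{ij}\mathfrak Tf(\tilde x)$ by Section A.2. Assume that $x_i>x_j$.

*A common top set.* Sort the coins in decreasing order of $x+\tilde x$, resolving ties in favor of $j$, and let $A$ be the first $M$. If $l\ne j$, every coin preceding $j$ is strictly above $j$ in $x$. If $l=j$, every such coin is strictly above $j$ in $\tilde x$. In either case there are at most $M-1$ of them. Thus $j\in A$, and $i\in A$ because it precedes $j$.

Take $h\in A$ and $h'\notin A$. The integers $x_h-x_{h'}$ and $\tilde x_h-\tilde x_{h'}$ have a nonnegative sum. Unless $(h,h')=(i,l)$, they differ by at most one, so both are nonnegative. For $(h,h')=(i,l)$, one could be negative only if $x_l=x_i+1$. In that case $l$ ties with $i$ in $x+\tilde x$ and precedes $j$, contradicting $l\notin A$. Hence $A$ is a top set of both states.

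*Comparison.* Apply (7) at $x$ and $\tilde x$ with the same $A$ and $\xi$. The resulting states are $x'$ and $\tilde x'=x'+e_i-e_l$. By (F2), choose $k$ highest in $C_j$ in both.

If $x'_i\ge x'_k$, then (F1) and the transfer property give $D_{ik}f(\tilde x')\ge D_{ik}f(x')$.

If $x'_i<x'_k$, then $D_{ik}f(x')\le0$. On the other hand,

$$
\tilde x'_i=x'_i+1\ge x_i\ge x_j+1\ge x'_k\ge\tilde x'_k,
$$

so $D_{ik}f(\tilde x')\ge0$. The required inequality holds for every $\xi$, and we take expectations. ∎

## Appendix B: Proof of Lemma 6

We work under $\mathbb P_0$.

**Step 1. The ordered process.** Consider a ranking policy, and let $\sigma_t(k)$ be the arm of rank $k$. Define

$$
\zeta_k(t)=\sum_i\int_0^t\mathbf 1\{\sigma_u(k)=i\}\,dX_i(u).
$$

The processes $\zeta_k(t)+s_kt/2$ are orthogonal continuous martingales with quadratic variations $s_kt$. By Lévy's characterization, $\zeta$ is a possibly degenerate Brownian motion with drift in $(\mathcal F_t)$.

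The sum of the $k$ largest coordinates is the maximum of the sums over $k$-element subsets. Apply Tanaka's formula successively to these sums, in lexicographic order. This gives

$$
\sum_{j\le k}X_{(j)}(t)=\sum_{j\le k}\big(x_{(j)}+\zeta_j(t)\big)+\Lambda_k(t),
$$

where $\Lambda_k$ is continuous and nondecreasing. It is constant on intervals where $X_{(k)}>X_{(k+1)}$, since the maximizing subset is then constant. With $\Lambda_0=\Lambda_N=0$,

$$
X_{(k)}=x_{(k)}+\zeta_k+\Lambda_k-\Lambda_{k-1}. \tag{8}
$$

This is the Skorokhod problem with normal reflection in the cone $\{y_1\ge\dots\ge y_N\}$. For a convex polyhedron with nonempty interior, that problem has a unique solution for each continuous driving path. The solution depends continuously and nonanticipatively on the path and the initial point (Tanaka, 1979). Uniqueness in law and the strong Markov property follow.

**Step 2. Existence and convergence.** Let $X^\eta$ be the ranking chain, held constant between steps. Let $A_i^\eta$ be the time integral of the speed attached to the rank of arm $i$.

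The $A_i^\eta$ are uniformly Lipschitz. A step of $X^\eta$ has size $\eta$. If arm $i$ has speed $\alpha_i$, its increment has mean $-\alpha_i\eta^2/2+O(\eta^4)$ and second moment $\alpha_i\eta^2$. Products of increments of distinct arms vanish. Therefore $(X^\eta,A^\eta)$ is tight with continuous limits. In every limit $(X,A)$, the processes $X_i+A_i/2$ are orthogonal martingales with quadratic variations $A_i$, and $\alpha=A'$ lies in the convex hull of the permutations of $s$.

The identity

$$
\int_0^t\sum_iX_i\,dA_i=\int_0^t\sum_ks_kX_{(k)}\,du
$$

holds for the chains and passes to the limit. Thus, for almost every $t$, the vector $\alpha(t)$ maximizes its inner product with $X(t)$ over that convex hull. By summation by parts, the total rate of each block of tied arms equals the sum of the speeds of its ranks.

The occupation time formula for $X_i-X_j$ gives

$$
\int\mathbf 1\{X_i=X_j\}(\alpha_i+\alpha_j)\,dt=0\qquad(i\ne j).
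$$

So at almost every time, all rates and all speeds in a block of two or more arms are zero. A single arm of rank $k$ has rate $s_k$. The limit is therefore a ranking policy, with the measures $\mathbb P_\theta$ defined on path space by Girsanov's theorem. By Step 1, all limit points have the same ordered law. ∎

## Appendix C: Proof of Lemma 8

Constants $C$ do not depend on $n$, $l$, $\varepsilon$ or the policy. We use $P_i\omega=\omega$, the $\mathbb P_0$-martingale property of $\omega(X(t))$, and $\omega(x+z)\le e^{\|z\|_1}\omega(x)$.

**Step 1. An upper bound for every policy.** We follow the smoothing method of Krylov (1997). The operator $\mathfrak B$ commutes with translations, and $|f-f'|\le K\omega$ implies $|\mathfrak Bf-\mathfrak Bf'|\le K\omega$. Induction in (4) gives

$$
|V_l|\le C\omega,\qquad |V_l(x+z)-V_l(x)|\le C\|z\|\,\omega(x)\quad(\|z\|\le1). \tag{9}
$$

Let $\varphi_l$ be the convolution of $V_l$ with a smooth probability density at scale $\varepsilon\le1$. Then $|\varphi_l-V_l|\le C\varepsilon\omega$, and the derivatives of $\varphi_l$ of order at most three are bounded by $C\varepsilon^{-3}\omega$. Since $\mathfrak B$ is a maximum of linear operators that commute with translations, $\mathfrak B\varphi_{l+1}\le\varphi_l$.

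Put $L_i=(\partial_i^2-\partial_i)/2$. Taylor's formula gives

$$
|P_i\varphi_l-\varphi_l-\eta^2L_i\varphi_l|\le C\eta^3\varepsilon^{-3}\omega.
$$

Under any policy, $X$ has generator $\sum_i\alpha_iL_i$. For $t\le u\le t+\eta^2$, its increment $\Delta=X(u)-X(t)$ satisfies $\mathbb E_0[\|\Delta\|e^{\|\Delta\|_1}\mid\mathcal F_t]\le C\eta$. With $t=l\eta^2$, Itô's formula therefore gives

$$
\begin{aligned}
\mathbb E_0[\varphi_{l+1}(X(t+\eta^2))\mid\mathcal F_t]
&\le\Big(\varphi_{l+1}+\eta^2\max_\sigma\sum_ks_kL_{\sigma(k)}\varphi_{l+1}+C\eta^3\varepsilon^{-3}\omega\Big)(X(t))\\
&\le\big(\varphi_l+C\eta^3\varepsilon^{-3}\omega\big)(X(t)).
\end{aligned}
$$

Sum over the $O(\eta^{-2})$ steps up to the stopping date, and use $g_j\le V_{jn}$. The expected payoff is at most

$$
V_0(x)+C(\varepsilon+\eta\varepsilon^{-3})\,\omega(x).
$$

With $\varepsilon=\eta^{1/4}$, the error tends to zero.

**Step 2. The ranking policy attains the limit.** Let $Q$ be the transition operator of the ordered process over time $\delta$. Define

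$$
v_J=g_J,\qquad v_j=\max\{g_j,Qv_{j+1}\}\quad(1\le j<J),\qquad v_0=Qv_1.
$$

A ranking policy earns $v_0(x)$ by stopping at the first date at which $v_j=g_j$.

By hypothesis and Lemma 7, each application of $\mathfrak B$ in (4) agrees on the lattice with one step of the ranking chain. We claim that $V_{jn}(x^\eta)\to v_j(x)$ whenever lattice points $x^\eta$ converge to $x$. This is clear for $j=J$. It passes from $j+1$ to $j$ by Lemma 6 and the extended continuous mapping theorem. The required uniform integrability follows from (9) and $P_i\omega^2\le(1+C\eta^2)\omega^2$.

Finally, (9) gives $V_0(x)\to v_0(x)$. Step 1 then shows that no policy earns more than $v_0(x)$. ∎

## Appendix D: Proof of Lemma 11

The function $G=\max\{F,\kappa w_{(1)}\}$ is clearly regular. Use integer levels, and label the arms so that $x_1\ge\dots\ge x_N$. Keeping these labels fixed, put $H=F-\kappa w_1$. Then $H$ is homogeneous and is nondecreasing in $w_2,\dots,w_N$.

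Let $e=e_2+\dots+e_N$, and define

$$
u_1=H(x+e),\quad d_1=H(x-e),\qquad u_j=H(x+e_j),\quad d_j=H(x-e_j)\quad(j\ge2).
$$

Monotonicity gives $u_i\ge d_i$ for all $i$. Raising every level by one multiplies $H$ by $\rho$, so

$$
pH(x-e_1)=qu_1,\qquad qH(x+e_1)=pd_1.
$$

Consequently, for every $i$,

$$
P_iH=qu_i+pd_i,\qquad P_i(H^+)=qu_i^++pd_i^+=\max\{0,\ qu_i,\ P_iH\}. \tag{10}
$$

The sequence $P_iH=P_iF-\kappa w_1$ is nonincreasing in $i$, because $F$ is ordered. The sequence $u_i$ is also nonincreasing. Indeed, $u_1\ge u_2$ by monotonicity. For $2\le i<j$, put $z=(\rho-1)w_j$ and display only the arguments $w_i,w_j$. Then

$$
F(\rho w_i,w_j)\ge F(w_i+z,w_j)\ge F(w_i,w_j+z)=F(w_i,\rho w_j).
$$

The second inequality holds because $(w_i,w_j+z)$ is a convex combination of $(w_i+z,w_j)$ and its transposition. By (10), $P_i(H^+)$ is nonincreasing in $i$.

Now $G\ge\kappa w_1+H^+$ everywhere, with equality wherever arm 1 is a leader. If $x_i>x_j$, then arm 1 is a leader at both $x+e_j$ and $x-e_j$. Therefore

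$$
P_iG\ge\kappa w_1+P_i(H^+)\ge\kappa w_1+P_j(H^+)=P_jG.
$$

The case $x_i=x_j$ follows from symmetry. ∎

## Appendix E: Proof of Corollary 13

Let $\Pi_t=w_{(1)}(t)/W(t)$ be the largest posterior probability. Under a ranking policy, define

$$
v(x)=\sup_\tau\mathbb E[e^{-c\tau}\Pi_\tau].
$$

Apply Theorem 12 with $a(t)=e^{-ct}$ and $b=0$, and let $T\to\infty$. This shows that $v$ is also the supremum of $\mathbb E[e^{-c\tau}\theta_d]$ over all procedures. It is thus convex in the prior, and hence continuous. Since $1-e^{-c\tau}\theta_d\le c\tau+1-\theta_d$,

$$
1-v(x)\le\mathcal R^*(x)\le r.
$$

Under $\mathbb P$, the ordered process is the Doob transform by $W$ of the process in Lemma 6, so it is continuous and strong Markov. For such a process, with positive discounting and bounded continuous payoff and value, the first time that the value equals the payoff is optimal (Shiryaev, 1978, Chapter 3). Let $\tau$ be this time. Then $1-\Pi_\tau\le r$ when $\tau<\infty$, and on $\{\tau>t\}$,

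$$
\mathbb E[1-e^{-c(\tau-t)}\mid\mathcal F_t]\le1-v(X(t))\le r.
$$

For $\tau_n=\tau\wedge n$, it follows that

$$
\mathbb E[c\tau_n-1+e^{-c\tau_n}]
=\mathbb E\int_0^{\tau_n}c\big(1-e^{-c(\tau_n-t)}\big)dt\le r\,c\,\mathbb E[\tau_n].
$$

Thus $\mathbb E[\tau]<\infty$, and the same inequality holds for $\tau$. Take expectations in the identity

$$
c\tau+1-\Pi_\tau=(1-e^{-c\tau}\Pi_\tau)+(c\tau-1+e^{-c\tau})+(1-e^{-c\tau})(1-\Pi_\tau).
$$

We obtain $\mathcal R\le\mathcal R^*(x)+2rc\,\mathbb E[\tau]\le\mathcal R^*(x)+2r\mathcal R$, which is the first claim.

To bound $r$, observe all arms at equal rates for time $t$ and declare the largest $Y_i$. Under every prior, the error probability is at most $N\exp(-\mu^2t\sum_ks_k/(4N))$. Choosing $t$ to make this equal to $c$ gives $r=O(c\log(1/c))$. ∎

## Appendix F: Proof of Corollary 14

Consider a ranking policy from $x=0$. The pathwise identity (8) holds under every $\mathbb P_\theta$, with $\zeta_k=0$ for $k>M$.

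**Step 1. The idle arms share one level.** Let $y$ be the average of $X_{(M+1)},\dots,X_{(N)}$. By (8),

$$
\tfrac12\,d\sum_{k>M}(X_{(k)}-y)^2=-(X_{(M+1)}-y)\,d\Lambda_M\le0.
$$

These coordinates start equal, so they remain equal to $y=-\Lambda_M/(N-M)$. The level $y$ is nonincreasing and decreases only when $X_{(M)}=y$. Hence every value that it takes is visited by at least $N-M+1$ arms.

**Step 2. The final level.** By Knight's theorem, on an extension of the probability space we can write $X_i(t)=\beta_i(A_i(t))$. The $\beta_i$ are independent Brownian motions with variance rate $\mu^2$. Their drift is $\mu^2/2$ for good arms and $-\mu^2/2$ for bad arms.

Let $I_i=\inf_t\beta_i(t)$. For a bad arm, $I_i=-\infty$. For a good arm, $-I_i$ is exponential with mean one.

Step 1 gives $y(\infty)\ge I_{(M)}$. Conversely, at least $M$ arms are played for infinite time, and none goes below $y(\infty)$. Thus $y(\infty)=I_{(M)}$. This is minus the $M$th smallest of $m$ independent exponential variables, so

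$$
\mathbb E_\theta[-y(\infty)]=\sum_{j=0}^{M-1}\frac1{m-j}.
$$

**Step 3. Time spent on a bad arm.** A bad arm never goes below $y(\infty)$, so its total playing time is finite. It is therefore idle at arbitrarily late times, and its final level is $y(\infty)$.

This level is independent of the arm's own path $\beta_i$, which almost surely passes below it immediately after first reaching it. Hence $A_i(\infty)$ is that first hitting time, and

$$
\mathbb E_\theta[A_i(\infty)]=\frac2{\mu^2}\,\mathbb E_\theta[-y(\infty)].
$$

Summing over the $N-m$ bad arms and multiplying by $\mu$ gives the stated regret.

**Step 4. The lower bound.** Apply Theorem 9 to the uniform prior on $\{|\theta|=m\}$. At every finite horizon, the average regret of any policy is at least that of the ranking policy. Let the horizon tend to infinity and use monotone convergence. The maximum over $\theta$ is at least the average. ∎
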